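\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\title{Identifying Weighted Tangent Geometry by the Second-Derivative Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\maketitle

\begin{abstract}
At a junction of a data distribution, the directions of the branches and their
relative masses form a measure on the unit sphere. Zhao and Ni showed that, in
the homogeneous tangent model, the tangential score on a single shell determines
this measure up to scale. Their proof diagonalizes an integral transform using
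spherical harmonics, the Funk--Hecke formula, and Bessel functions. We prove the
same theorem with calculus and the Weierstrass approximation theorem, for every
dimension $D\geq2$, degree $d>0$, radius $R>0$, and nonzero finite positive
angular measure. After a Gaussian factor is removed, the smoothed density
satisfies $\Delta H=z^\top\nabla H+dH$. By the second-derivative test, a
solution that vanishes on the shell vanishes inside it, and its derivatives at
the center are positive multiples of the angular moments. The same equation
calibrates the center and degree. The argument also allows any closed connected
query surface in place of the centered shell.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The score of a measure at a given noise level is the gradient of the logarithm
of its Gaussian smoothing. Close to a branch point and at small noise, the
measure is modeled by a cone. The cone is described by its center, its
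homogeneity degree, and an angular measure that assigns mass to directions.

The main result of Zhao and Ni \cite[Theorem~2]{zhao2026}, called
\emph{one-shell injectivity}, says that the tangential score on one sphere
about the center identifies the normalized angular measure. Their proof shows,
one frequency at a time, that smoothing destroys no spherical harmonic. It is
independent of their method for finding the center and degree, which uses an
Ornstein--Uhlenbeck equation. This leads to our question:
\begin{quote}
Does the equation that locates the cone already explain why one shell
determines it?
\end{quote}
It does. The shell supplies boundary values for the equation, and the sign of
the degree makes the solution with those boundary values unique. The data
therefore determine the smoothed density near the center, where differentiation
gives the angular moments. The paper contains:
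\begin{enumerate}
\item \textbf{An elementary proof of one-shell injectivity.} The proof in
Section~\ref{sec:proof} expands nothing in a series, computes no eigenvalue, and
uses no positive-definiteness of a kernel. It depends on no lemma from
\cite{zhao2026} and on nothing in our appendices.
\item \textbf{Arbitrary closed query surfaces.} The same proof applies to an
off-center sphere, an ellipsoid, or a surface that does not enclose the center.
\item \textbf{One equation for exact recovery.} The calibration and finite-ray
theorems \cite[Theorems~1 and~3]{zhao2026} follow from the same equation and
standard linear algebra. Thus the harmonic analysis removed from the main proof
is not needed for these theorems either.
\end{enumerate}
The theorem and an equivalent form of the equation are due to Zhao and Ni, and
the maximum principle is classical. Our contribution is the observation that
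the equation implies the theorem.

\section{One-shell tangent geometry from one equation}
\label{sec:shell}

Fix $D\geq2$ and $d>0$. A finite Borel measure $\Lambda$ on $\Sph^{D-1}$
defines the cone measure $r^{d-1}\dd r\dd\Lambda(\theta)$, whose Gaussian
smoothing is
\[
 q_\Lambda(z)=\int_{\Sph^{D-1}}\int_0^\infty
 e^{-\|z-r\theta\|^2/2}\,r^{d-1}\dd r\dd\Lambda(\theta).
\]
We use this notation for signed measures too. When $\Lambda$ is positive and
nonzero, $q_\Lambda>0$, and the score is $F_\Lambda=\nabla\log q_\Lambda$. The
\emph{shell tangential score} at radius $R>0$ is
\begin{equation}
 g_R(\omega)=R\,(I-\omega\omega^\top)F_\Lambda(R\omega)
 =\nabla_{\Sph^{D-1}}\bigl[\log q_\Lambda(R\omega)\bigr],
 \qquad\omega\in\Sph^{D-1},
 \label{eq:score}
\end{equation}
where the second equality is the chain rule.

\subsection{One-shell angular recovery}
\label{sec:proof}

\paragraph{Idea.}
Two cones with the same data have, after scaling, a smoothed difference that
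vanishes on the shell. With the Gaussian factor removed, this difference can
have neither a positive maximum nor a negative minimum inside. It is therefore
zero near the center, and so are its derivatives.

\begin{theorem}[One-shell injectivity]
\label{thm:main}
Let $D\geq2$, $d>0$, and $R>0$, and let $\Lambda,\Lambda'$ be nonzero finite
positive measures on $\Sph^{D-1}$ with the same $g_R$. Then $\Lambda=c\Lambda'$
for some $c>0$. In particular, $\Lambda=\Lambda'$ if both have mass one.
\end{theorem}

\begin{proof}
By \eqref{eq:score} and connectedness of the sphere, $q_\Lambda=cq_{\Lambda'}$
on $\{\|z\|=R\}$ for some $c>0$. Put $\eta=\Lambda-c\Lambda'$ and
\begin{equation}
 H(z)=e^{\|z\|^2/2}q_\eta(z)=\int k(z^\top\theta)\dd\eta(\theta),
 \qquad k(t)=\int_0^\infty r^{d-1}e^{rt-r^2/2}\dd r.
 \label{eq:H}
\end{equation}
Then $H=0$ on $\{\|z\|=R\}$. Both integrals may be differentiated under the
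integral sign to every order, by Gaussian decay in $r$ and compactness of the
sphere.

\emph{The equation.} Since $d>0$,
\begin{equation}
 0=\int_0^\infty\partial_r\bigl(r^de^{rt-r^2/2}\bigr)\dd r
 =d\,k(t)+tk'(t)-k''(t).
 \label{eq:ode}
\end{equation}
Setting $t=z^\top\theta$, using $\|\theta\|=1$, and integrating against $\eta$
gives
\begin{equation}
 \boxed{\Delta H=z^\top\nabla H+d\,H.}
 \label{eq:pde}
\end{equation}

\emph{From the shell to the ball.} If $H$ had a positive maximum over
$\{\|z\|\leq R\}$, it would be attained at an interior point. There
$\nabla H=0$ and $\Delta H\leq0<dH$, contradicting \eqref{eq:pde}. The same
holds for $-H$, so $H=0$ on the ball.

\emph{From the ball to the measure.} For every multi-index $\alpha$,
\[
 0=\partial^\alpha H(0)
 =\int_0^\infty r^{d+|\alpha|-1}e^{-r^2/2}\dd r\;
 \int\theta^\alpha\dd\eta(\theta).
\]
The first factor is positive. Hence $\eta$ annihilates every polynomial and, by
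Weierstrass approximation, every continuous function on the sphere. Thus
$\eta=0$.
\end{proof}

This completes the proof of the main theorem. For later use, write $H_\eta$ for
the function in \eqref{eq:H}. The three labeled steps apply to every finite
signed measure $\eta$. They show that $H_\eta$ always satisfies
\eqref{eq:pde}, and that
\begin{equation}
 H_\eta=0\ \text{on }R\Sph^{D-1}\quad\Longrightarrow\quad\eta=0.
 \label{eq:signed}
\end{equation}

\subsection{Query surfaces beyond the centered shell}

\paragraph{Idea.}
The maximum argument needs a bounded region, but makes no use of its shape or
position.

\begin{proposition}[One-surface injectivity]
\label{prop:surface}
Let $\Omega\subset\R^D$ be a nonempty bounded open set whose boundary is a
connected $C^1$ hypersurface. Let $\Lambda,\Lambda'$ be nonzero finite positive
angular measures. If $F_\Lambda$ and $F_{\Lambda'}$ have the same tangential
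component at every point of $\partial\Omega$, then $\Lambda$ and $\Lambda'$ are
proportional.
\end{proposition}

\begin{proof}
Connectedness gives $c>0$ such that $H=H_{\Lambda-c\Lambda'}$ vanishes on
$\partial\Omega$. The maximum argument on $\overline\Omega$ gives $H=0$ in
$\Omega$. The integrals \eqref{eq:H} converge locally uniformly for complex
$z$, so $H$ is entire and hence vanishes identically. Differentiate at the
origin as before.
\end{proof}

\subsection{Center, homogeneity, and finite rays}

The next two statements are Theorems~1 and~3 of \cite{zhao2026}. We include them
to show that the shorter proof still supports the rest of exact recovery in
arbitrary dimension.

\paragraph{Idea.}
Dividing \eqref{eq:pde} by $H$ turns it into an identity for the score that is
linear in the center and the degree.

\medskip
Let $u(y)=F_\Lambda(y-b)$ be the score of a cone with center $b$. Call
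$\psi\in C^1(\R^D)$ a test function if $(1+\|y\|^2)|\psi|$ and
$(1+\|y\|)\|\nabla\psi\|$ are integrable. This includes Gaussians and compactly
supported $C^1$ functions. Given test functions $\psi_1,\ldots,\psi_m$, define
the rows of a matrix $A$ and the entries of a vector $f$ by
\[
 A_j=\Bigl(\int\psi_ju^\top\dd y,\ \int\psi_j\dd y\Bigr),\qquad
 f_j=\int\bigl[\psi_j(\|u\|^2+y^\top u+D)-\nabla\psi_j^\top u\bigr]\dd y.
\]

\begin{proposition}[Calibration]
\label{prop:calibration}
The column vector $\beta=(b,d)$ solves $A\beta=f$, and it is the only solution
when $A$ has full column rank. In that case, whenever
$\|E\|<\sigma_{\min}(A)$, the least-squares solution $\widehat\beta$ for the
data $(A+E,f+e)$ satisfies
\[
 \|\widehat\beta-\beta\|\leq
 \frac{\|e\|+\|E\|\,\|\beta\|}{\sigma_{\min}(A)-\|E\|}.
\]
\end{proposition}

Appendix~\ref{app:calibration} derives this from \eqref{eq:pde}.

\paragraph{Idea.}
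The shell transform preserves polynomials of bounded degree. It is injective by
\eqref{eq:signed}, so it is invertible on this finite-dimensional space. Its
eigenvalues need not be known.

\begin{proposition}[Finite positive rays]
\label{prop:rays}
Let $\Lambda=\sum_{j=1}^sw_j\delta_{\theta_j}$ have mass one, positive weights,
and $s\leq K$ distinct directions. Let $h$ be the probability density on
$\Sph^{D-1}$ with $\nabla_{\Sph^{D-1}}\log h=g_R$. Given $d$ and $R$, the
moments of $h$ through degree $2K-1$ determine $s$, the $\theta_j$, and the
$w_j$ by finite-dimensional linear algebra.
\end{proposition}

These are the moments used in \cite{zhao2026}, where they are expressed in a
harmonic basis. Appendix~\ref{app:rays} gives the construction.

\section{Comparison with proofs by expansion}
\label{sec:comparison}

The integration of the score along the sphere is the same here as in
\cite{zhao2026}. The substance of the theorem is the implication
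\eqref{eq:signed}, and we know two other ways to obtain it.

\paragraph{Harmonic expansion.}
The proof in \cite[Appendix~C]{zhao2026} applies the Funk--Hecke formula to the
exponential kernel and identifies its eigenvalues with modified Bessel
functions. It integrates these in the radial variable, uses their positivity,
and concludes by density of spherical harmonics. Our proof replaces the
diagonalization and the Bessel identity by \eqref{eq:ode} and the
second-derivative test. It needs only the density of polynomials.

\paragraph{Power-series expansion.}
The theory of dot-product kernels \cite{schoenberg1942,steinwart2001} offers a
shorter route than harmonics, although we have not seen it applied to this
problem. One expands $k(Rt)=\sum_na_nt^n$, checks that all $a_n$ are positive
and summable, factors each $(\omega^\top\theta)^n$ through tensor powers, and
integrates term by term:
\[
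 \iint k(R\omega^\top\theta)\dd\eta(\omega)\dd\eta(\theta)
 =\sum_{n\geq0}a_n\Bigl\|\int\theta^{\otimes n}\dd\eta(\theta)\Bigr\|^2.
\]
If $H_\eta$ vanishes on the shell, the left side is zero, so all moments of
$\eta$ vanish.

Taken alone, this argument is comparable to ours in length, and it ends with
the same appeal to Weierstrass. Ours dispenses with the series, the tensor
factorization, and the quadratic form in $\eta$. Moreover, \eqref{eq:pde} is
needed for calibration in any case, so the whole expansion is replaced by one
inequality at one point. Both expansions also rely on the query surface being
a dilate of the sphere that carries $\eta$, and so neither directly gives
Proposition~\ref{prop:surface}.

\section{Related work}
\label{sec:related}

\textbf{Score geometry.}
Zhao and Ni \cite{zhao2026} posed the inverse problem. They derived the
equation for $q_\Lambda$ equivalent to \eqref{eq:pde} from the scaling of the
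heat flow, and used it to find the center and degree. Their sequel
\cite{zhao2026b} recovers curvature and density slopes once the tangent rays
are given. Brosse and Dalalyan \cite{brosse2026} study the forward problem,
expanding Gaussian-smoothed measures near boundaries and corners.

\textbf{Kernel embeddings.}
In kernel terminology, \eqref{eq:signed} says that $k(R\omega^\top\theta)$ is
universal on the sphere. Steinwart \cite{steinwart2001} proved universality for
dot-product kernels with positive Taylor coefficients. The relation between
universality and injective embedding of signed measures is developed in
\cite{micchelli2006,sriperumbudur2011}. Our proof uses none of these results.

\textbf{Uniqueness through boundary values.}
Our maximum argument is the most elementary case of the elliptic maximum
principle \cite[Section~3.1]{gilbarg2001}. Proving that a transform is
injective through uniqueness for a Dirichlet problem is also an established
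idea. The closest model is the argument for Herglotz wave functions in
scattering theory \cite{colton2013}, and related methods appear in work on
Heisenberg uniqueness pairs \cite{fernandez2017,rigat2023}. For the Helmholtz
equation, that argument must exclude Dirichlet eigenvalues. Here the sign $d>0$
leaves no exceptional radius or domain.

\section{Limitations and conclusion}
\label{sec:limitations}

Theorem~\ref{thm:main} and Proposition~\ref{prop:surface} concern exact scores
of cones with a common center and degree, as does the original theorem. They
assert uniqueness and give no stability estimate. We do not revisit the planar
certificates, query lower bound, or finite-noise rates of \cite{zhao2026}.
Explicit harmonic multipliers remain useful for measuring how inversion
amplifies noise.

Exact identifiability does not require those multipliers. Homogeneity gives one
elliptic equation. Its coefficients contain the center and degree, and
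uniqueness for its boundary value problem identifies the angular measure.

\appendix

\section{Proof of center and homogeneity calibration}
\label{app:calibration}

We obtain the score identity from \eqref{eq:pde}. The testing and least-squares
steps then follow \cite{zhao2026}.

\begin{proof}[Proof of Proposition~\ref{prop:calibration}]
Write $z=y-b$ and $H=H_\Lambda$, so that $\nabla H/H=u+z$. Dividing
\eqref{eq:pde} by $H$ gives
$\nabla\!\cdot u+D+\|u+z\|^2=z^\top(u+z)+d$, that is,
\begin{equation}
 \nabla\!\cdot u+\|u\|^2+y^\top u+D=b^\top u+d.
 \label{eq:linear}
\end{equation}
To justify integration by parts, note that Cauchy--Schwarz and \eqref{eq:ode}
give $(k')^2\leq kk''=k(tk'+dk)$. Hence $0<k'/k\leq|t|+\sqrt d$, and so
$\|u\|\leq2\|z\|+\sqrt d$. By \eqref{eq:linear}, $\nabla\!\cdot u$ grows at
most quadratically. Thus $\psi_ju$ and its divergence are integrable, and
$\int\nabla\!\cdot(\psi_ju)\dd y=0$. Multiplying \eqref{eq:linear} by $\psi_j$
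and integrating now gives $f_j=A_j\beta$. Full column rank makes the solution
unique.

Finally, $\|(A+E)v\|\geq(\sigma_{\min}(A)-\|E\|)\|v\|$ for every $v$. So $A+E$
has full column rank, and its pseudoinverse has norm at most
$(\sigma_{\min}(A)-\|E\|)^{-1}$. The bound follows from
$\widehat\beta-\beta=(A+E)^\dagger(e-E\beta)$.
\end{proof}

\section{Proof of finite-ray recovery}
\label{app:rays}

The first step below replaces division by harmonic multipliers. The second is
the classical Prony method \cite{kunis2016,kunis2019}, also used in
\cite{zhao2026}, with the weights read from eigenvectors as in \cite{golub1969}.

\begin{proof}[Proof of Proposition~\ref{prop:rays}]
\emph{From shell moments to angular moments.} Let $\mathrm d\omega$ be the
uniform probability measure on the sphere, and let $\mathcal P_n$ consist of
the restrictions to the sphere of polynomials of degree at most $n$. Define
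\[
 \T p(\theta)=\kappa^{-1}\int k(R\theta^\top\omega)p(\omega)\dd\omega,
 \qquad\kappa=\int k(R\theta^\top\omega)\dd\omega,
\]
where $\kappa>0$ does not depend on $\theta$. By \eqref{eq:score},
$h(\omega)=\kappa^{-1}H_\Lambda(R\omega)$, so Fubini's theorem gives
$\int ph\dd\omega=\int\T p\dd\Lambda$.

We check that $\T$ maps $\mathcal P_n$ into itself. The functions
$p(\omega)=(v^\top\omega)^m$ with $v\in\R^D$ and $m\leq n$ span $\mathcal P_n$.
For fixed $\theta$, a uniform point can be written as
$\omega=t\theta+\sqrt{1-t^2}\,\xi$. Here $\xi$ is uniform on the unit sphere of
$\theta^\perp$ and independent of $t$, and the law of $t$ does not depend on
$\theta$. The odd moments of $v^\top\xi$ vanish. Its moment of order $2j$ is
$(\|v\|^2-(v^\top\theta)^2)^j$ times a constant depending only on $j$ and $D$.
By the binomial theorem, $\T p$ is a polynomial of degree at most $m$ in
$v^\top\theta$.

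Applying \eqref{eq:signed} to $\eta=p\dd\omega$ shows that $\T$ is injective on
$\mathcal P_n$. It is therefore invertible there, and
\[
 \int p\dd\Lambda=\int(\T^{-1}p)\,h\dd\omega,\qquad p\in\mathcal P_n.
\]
The matrix of $\T$ in a fixed basis depends only on $D,d,R,n$. Taking $n=2K-1$
gives the moments of $\Lambda$ through that degree.

\emph{From angular moments to rays.} The polynomial
$\prod_{l\neq j}(1-\theta_l^\top\theta)$ lies in $\mathcal P_{K-1}$ and vanishes
at every atom except $\theta_j$, where it is positive. Hence the form
$(p,p')\mapsto\int pp'\dd\Lambda$ on $\mathcal P_{K-1}$ has rank $s$, which
gives the count. Choose $p_1,\ldots,p_s\in\mathcal P_{K-1}$ orthonormal for this
form. The square matrix $U_{aj}=\sqrt{w_j}\,p_a(\theta_j)$ is then orthogonal.
For each coordinate function $x_i$, the known moments give
\[
 X_i=\Bigl(\int x_ip_ap_{a'}\dd\Lambda\Bigr)_{a,a'}
 =U\operatorname{diag}\bigl(x_i(\theta_j)\bigr)_jU^\top,
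 \qquad
 \mu=\Bigl(\int p_a\dd\Lambda\Bigr)_a=U\bigl(\sqrt{w_j}\bigr)_j.
\]
The directions are distinct, so the joint eigenspaces of $X_1,\ldots,X_D$ are
the lines spanned by the columns $U_j$. The corresponding tuples of eigenvalues
are the directions $\theta_j$, and $w_j=(U_j^\top\mu)^2$.
\end{proof}

\end{document}
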